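\documentclass[a4paper]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\dec}{dec}

\begin{document}
\title{A Sharp Threshold for Approximate Iterated Strategy Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-player games with payoffs in $[0,1]$. The problem is to tell a strategy that survives iterated strict dominance from one that disappears even if mixed strategies are removed only when they are dominated by more than a fixed margin $\eps$. For Bayesian games and for game trees with perfect recall, with payoffs evaluated ex ante, this problem is in $P$ for $\eps\ge 1/2$, $NP$-complete for $1/4<\eps<1/2$, and $EXP$-complete for $\eps<1/4$. For games given by payoff matrices, it is in $NC$ above $1/4$ and $P$-complete below. For a small positive margin, constant-sum trees remain $EXP$-complete and constant-sum matrices remain $P$-complete.
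\end{abstract}

\section{Introduction}
An argument by iterated elimination is only as convincing as its weakest step. If an option is discarded because another one is better by a tiny amount, a slightly careless opponent may use it after all, and every later step is in doubt. It is therefore reasonable to ask an algorithm only for those conclusions that rest on clear advantages, and to hope that they are easier to find. We determine how clear the advantages have to be. The answer is one quarter of the payoff range.

All games have two players, finitely many pure strategies, and payoffs in $[0,1]$. We write $u(x,y)$ for the expected payoff of a player who uses the mixed strategy $x$ against $y$. His \emph{regret} is
$$\reg(x,y)=\max_{x'}u(x',y)-u(x,y).$$
It lies in $[0,1]$, is affine in $x$, and is convex in $y$. As in the definition of an $\eps$-Nash equilibrium, we apply the margin to mixed strategies.\footnote{Rationalizability was formulated for mixed strategies in \cite{bernheim,pearce}. See \cite{echenique} for a comparison of eliminating pure and mixed strategies without a margin.}

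\begin{definition}[Dominance with margin $\eps$]
Let $\eps\ge0$, and let $X,Y$ be sets of mixed strategies of the two players.
\begin{enumerate}
\item $x\in X$ is $\eps$-dominated, if some mixed strategy $x'$ satisfies $u(x',y)>u(x,y)+\eps$ for all $y\in Y$. The same applies with the players exchanged.
\item $(X,Y)\rightarrow_\eps(X',Y')$, if $(X',Y')$ arises by removing all $\eps$-dominated strategies.
\item A strategy is \emph{$\eps$-rationalizable}, if it is never removed when $\rightarrow_\eps$ is iterated, starting from all mixed strategies. These strategies form the pair $(X_\eps,Y_\eps)$.
\end{enumerate}
\end{definition}

\begin{definition}[Closed pairs]
A pair $(X,Y)$ of nonempty sets of mixed strategies is \emph{$\eps$-closed}, if each $x\in X$ has $\reg(x,b)\le\eps$ for some belief $b\in\conv Y$, and likewise with the players exchanged.
\end{definition}

The two notions are related in the standard way.

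\begin{lemma}\label{closed}
$(X_\eps,Y_\eps)$ is the largest $\eps$-closed pair. If $\reg(x,b)\le\eps$ for some $b\in\conv Y_\eps$, then $x\in X_\eps$, and likewise for the other player.
\begin{proof}
Let $(X^t,Y^t)$ be the pair after $t$ rounds. If $Y^t$ is nonempty and compact, the minimax theorem shows that $x\in X^t$ is kept iff $\reg(x,b)\le\eps$ for some $b\in\conv Y^t$. By induction, all these pairs are compact and contain every $\eps$-closed pair, in particular a Nash equilibrium. If $x$ is never removed, write its belief in round $t$ as a combination of a bounded number of points of $Y^t$, using Carath\'eodory's theorem. A convergent subsequence gives a suitable belief in $\conv Y_\eps$. For the last claim, note that adding $x$ leaves the pair closed.
\end{proof}
\end{lemma}

For $\eps=0$ we just say \emph{rationalizable}. A mixed best response is supported on pure best responses. So the rationalizable pure strategies are exactly those surviving the usual iterated elimination of pure strategies that are strictly dominated by mixed ones.

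\section{The Computational Problems}
We consider three ways to present a game. It can be given by two payoff matrices. It can be given by an explicit game tree with chance moves, information sets and perfect recall. Finally, it can be a Bayesian game: nature draws a state from an explicitly listed distribution, each player learns his type (a function of the state), and both choose an action simultaneously. Payoffs are listed for each state and pair of actions. Bayesian games are a special case of trees. In both, a pure strategy is a complete plan, and $u$ is the ex ante expected payoff. All numbers in the input are rational.

\begin{definition}
Fix $\eps\ge0$. The problems $\eps\textsc{-Matrix}$, $\eps\textsc{-Tree}$ and $\eps\textsc{-Bayes}$ take a game in the respective form and a pure strategy $s$. The answer must be \textsc{yes} if $s$ is rationalizable, and \textsc{no} if $s$ is not $\eps$-rationalizable. Otherwise both answers are allowed.
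\end{definition}

\begin{definition}
$\eps\textsc{-Z-Matrix}$ and $\eps\textsc{-Z-Tree}$ are the restrictions to constant-sum games.
\end{definition}

For $\eps=0$ these are the exact problems, and they become easier as $\eps$ grows.

\section{Previous and new Results}
For payoff matrices, the complexity of iterated elimination was studied in \cite{knuth,gilboa,conitzer,brandt,pauly}. Our starting point is the paper of Pauly \cite{pauly}. He shows that iterated strict dominance by pure strategies is $P$-complete with three payoff values, but in $NL$ with two. He concludes by proposing to round all payoffs to $0$ or $1$ at some benchmark, so that elimination can be done in parallel. With benchmark $1/2$, this keeps every domination between pure strategies whose margin exceeds $1/2$, and creates no new ones. This suggests asking how much accuracy has to be given up to remove the sequential nature of iterated dominance.

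The question is more pressing for trees, which have exponentially many pure strategies. Conitzer and Sandholm \cite{conitzer} showed that, in Bayesian games, one test for dominance by mixed strategies takes polynomial time, whereas iterated dominance by pure strategies can need exponentially many rounds. Ganzfried \cite{ganzfried} gives a polynomial-time procedure that removes certain actions from a tree, rather than strategies. Elimination of pure strategies with a margin is used in work on learning in normal-form games \cite{wu,wang}. We know of no published classification for trees, with or without a margin. We prove the following.

\begin{theorem}\label{main}
For every fixed $\eps\neq1/4$, the problems have the following complexity:
$$\begin{array}{c|ccc}
 & 0\le\eps<1/4 & 1/4<\eps<1/2 & \eps\ge1/2\\ \hline
\eps\textsc{-Tree},\ \eps\textsc{-Bayes} & EXP\text{-complete} & NP\text{-complete} & \text{in } P\\
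\eps\textsc{-Matrix} & P\text{-complete} & \text{in } NC & \text{in } NC
\end{array}$$
Below $1/4$, hardness holds for symmetric games with four payoff values. In the Bayesian case the number of actions is a constant depending on $\eps$. For $\eps\le1/4000$, $\eps\textsc{-Z-Tree}$ is $EXP$-complete and $\eps\textsc{-Z-Matrix}$ is $P$-complete.
\end{theorem}

Since $P\neq EXP$, no polynomial-time algorithm for trees achieves a margin below $1/4$, and this needs no unproven assumption. For a small constant margin the same is true of constant-sum trees, whose equilibria can be computed in polynomial time \cite{koller}.

The upper bounds come from a fact about all two-player games (Theorem \ref{depth}): a pure strategy that survives $t$ exact rounds is $(1/4+O(t^{-2}))$-rationalizable, whatever the size of the game.

One could also apply the margin to pure strategies only. The survivors of that procedure form an $\eps$-closed pair, so all our hardness results apply to it as well. We do not claim the upper bounds above $1/4$ for this variant.

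Several techniques are borrowed. Mixing a strategy with a best response is familiar from approximate Nash equilibria \cite{dmp}. Theorem \ref{claims} uses Shen's degree reduction \cite{shen}, and is close to the interactive proofs for $P$ with logarithmic-space verifiers in \cite{gkr}. Forcing a spread-out distribution by letting the opponent guess a set goes back to \cite{althofer}. Hiding questions among dummy questions is due to Feige and Kilian \cite{feige}. Lemma \ref{definetti} adapts the conditioning argument of \cite{raghavendra,brandao}.

\section{Complexity classes and hard problems}
$NC$ is the class of problems solvable in polylogarithmic time with polynomially many processors, and $EXP$ is deterministic time $2^{n^{O(1)}}$. One of our problems belongs to a class if some language in the class gives only allowed answers. A reduction must produce instances on which the answer is prescribed. We use logarithmic-space reductions for $P$, and polynomial-time reductions otherwise.

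We quote two forms of the PCP theorem.

\begin{theorem}[Label Cover \cite{almss,raz}]\label{labelcover}
For each $\eta>0$ there is a finite set of labels for which the following is $NP$-hard. Given a bipartite graph with a binary constraint on each edge, decide whether some labelling of the vertices satisfies all constraints, or every labelling satisfies at most an $\eta$-fraction.
\end{theorem}

\begin{theorem}[PCPs of proximity \cite{bghsv,dinur}]\label{pcpp}
For each $\rho>0$ there are constants $q$ and $\gamma>0$ and a polynomial-time algorithm as follows. It turns a Boolean circuit into a list of constraints, each on at most $q$ Boolean variables, over the inputs of the circuit and some auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates less than a $\gamma$-fraction of them, its input part is within relative Hamming distance $\rho$ of an accepted input.
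\end{theorem}

For $P$ and $EXP$ we need a form of alternating computation in which almost every challenge to a false claim produces another false claim.

\begin{definition}[Claim systems]
Let $\Pi$ and $\F$ be finite sets, of \emph{defences} and \emph{challenges}. A \emph{claim system with $d$ exceptions} consists of an initial claim $w_0\in\{0,1\}^n$, a partial function $\nxt:\{0,1\}^n\times\Pi\times\F\to\{0,1\}^n$, and a partition of $\{0,1\}^n$ into true and false claims, such that:
\begin{enumerate}
\item If $w$ is true, there is a $p$ such that $\nxt(w,p,c)$ is defined and true for all $c$.
\item If $w$ is false, then for every $p$, $\nxt(w,p,c)$ is defined and true for at most $d$ values of $c$.
\item There is no infinite sequence of false claims, each obtained from the previous one by $\nxt$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{claims}
For each $L\in EXP$ there is a constant $d$ with the following property. For each fixed finite field $\F$ with $|\F|\ge d$, there is a fixed set $\Pi$ such that every input $\xi$ has a claim system with $d$ exceptions in which $w_0$ is true iff $\xi\in L$. The claim $w_0$ and a circuit for $\nxt$ are computable from $\xi$ in polynomial time. If $L\in P$, we can take $n=O(\log|\xi|)$, with $w_0$ and $\nxt$ computable in logarithmic space.
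\begin{proof}
View a one-tape machine for $L$ as a cellular automaton with alphabet $\Lambda$ and rule $R:\Lambda^3\to\Lambda$, on a cyclic tape of length $2^m$. After $2^m$ steps, cell $0$ holds the symbol $\mathit{acc}$ iff $\xi\in L$. Here $m$ is polynomial in $|\xi|$, or logarithmic if $L\in P$. Put $d=3|\Lambda|$. Identify $\Lambda$ with a subset of $\F$, the blank being $0$. By interpolation, $R$ is a polynomial of total degree at most $d$. Identify the cells with $\{0,1\}^m$, least significant bit first.

We define polynomial maps $Q_0,Q_1,\ldots:\F^m\to\F^3$. The map $Q_0$ consists of three copies of the multilinear extension of the initial tape. It can be evaluated directly, as a sum over the nonblank cells. Each further map arises from the previous one by one of three operations. Here $z[i\leftarrow c]$ is $z$ with coordinate $i$ replaced by $c$.
\begin{description}
\item[Linearize $i$.] Replace $Q(z)$ by $(1-z_i)Q(z[i\leftarrow0])+z_iQ(z[i\leftarrow1])$.
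\item[Flip $i$.] Replace one component $f(z)$ by $(1-\kappa)f(z)+\kappa f(z[i\leftarrow1-z_i])$, where $\kappa=\prod_{j<i}z_j$.
\item[Update.] Replace all three components by $R(Q(z))$.
\end{description}
After every flip or update we linearize all $m$ variables. This changes no value on $\{0,1\}^m$, and it ensures that every $Q_\tau$ has degree at most $d$ in each variable.

On $\{0,1\}^m$, a flip composes $f$ with the involution that changes bit $i$ if all lower bits are $1$. The product of these $m$ involutions in a suitable order is addition of $1$ modulo $2^m$, and in the reverse order it is subtraction of $1$. So $m$ flips of the first component, $m$ flips of the third, and an update simulate one step of the automaton. Let $\tau^*$ be the index reached after $2^m$ steps.

A claim is a triple $(\tau,z,v)$ with $\tau\le\tau^*$, and it is true iff $Q_\tau(z)=v$. Strings that encode no triple are false and have no successors. We let $w_0=(\tau^*,0,(\mathit{acc},\mathit{acc},\mathit{acc}))$. The set $\Pi$ consists of the triples of univariate polynomials of degree at most $d$.

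For $\tau\ge1$, the operation defining $Q_\tau$ computes $Q_\tau(z)$ from $z$ and the restriction $c\mapsto Q_{\tau-1}(z[i\leftarrow c])$, where we take $i=1$ for an update. If this computation, applied to $p$ in place of the restriction, gives $v$, we set
$$\nxt((\tau,z,v),p,c)=(\tau-1,\ z[i\leftarrow c],\ p(c)).$$
Otherwise $\nxt$ is undefined. For $\tau=0$, $\nxt$ returns the claim itself if it is true, and is undefined if it is false.

A true claim with $\tau\ge1$ is defended by the actual restriction. For a false claim, any $p$ for which $\nxt$ is defined differs from the actual restriction, and so agrees with it in at most $d$ points. Along false claims $\tau$ decreases. Finally, $n=O(m)$ and the sequence of operations is periodic, which gives the resource bounds.
\end{proof}
\end{theorem}

\section{Inside $NC$, $P$ and $NP$}
Put
$$\eps_t=\frac{1}{4\cos^2(\pi/(t+3))}.$$
Then $\eps_1=1/2$, $\eps_3=1/3$, and $\eps_t=1/4+O(t^{-2})$.

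\begin{theorem}\label{depth}
Let $\eta\ge0$, and let $S_0,\ldots,S_t$ be sets of pure strategies of the two players. Suppose that each $x\in S_{i+1}$ has regret at most $\eta$ against some mixture of the opponent's strategies in $S_i$. Then every strategy in $S_t$ is $(\eps_t+\eta)$-rationalizable.
\begin{proof}
Let $\eps=\eps_t+\eta$ and $\theta=\pi/(t+3)$. For $0\le i\le t$ define
$$\lambda_i=\frac{\sin((i+1)\theta)}{2\cos\theta\,\sin((i+2)\theta)},\qquad\text{so that}\qquad 1-\lambda_i=\frac{\sin((i+3)\theta)}{2\cos\theta\,\sin((i+2)\theta)}.$$
These numbers lie in $[0,1]$ and satisfy $\lambda_0=\eps_t$, $\lambda_{i+1}(1-\lambda_i)=\eps_t$ and $\lambda_t=1$. We show by induction that for each $x\in S_i$ there is a mixed strategy $z_x$ such that $\lambda_ix+(1-\lambda_i)z_x$ is $\eps$-rationalizable. The case $i=t$ is the theorem.

For $i=0$, let $z_x$ be a best response to any $\eps$-rationalizable strategy of the opponent. The mixture has regret at most $\lambda_0$ against that strategy, and Lemma \ref{closed} applies.

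Now let $x\in S_{i+1}$ have regret at most $\eta$ against $\sum_yq_y\,y$, with all $y$ in $S_i$. The belief
$$b=\sum_yq_y\bigl(\lambda_iy+(1-\lambda_i)z_y\bigr)$$
is a mixture of $\eps$-rationalizable strategies. By convexity, $\reg(x,b)\le\eta+1-\lambda_i$. Let $z_x$ be a best response to $b$. Then $\lambda_{i+1}x+(1-\lambda_{i+1})z_x$ has regret at most $\lambda_{i+1}(\eta+1-\lambda_i)\le\eps$ against $b$, and Lemma \ref{closed} applies again.
\end{proof}
\end{theorem}

\begin{example}\label{chain}
No number of rounds guarantees the margin $1/4$. Take a symmetric game with strategies $g_0,\ldots,g_t$ and a safe strategy that always earns $1$. Let $g_{i+1}$ earn $1$ against $g_i$, and let all remaining payoffs be $0$. Then $g_t$ survives $t$ exact rounds. However, if $g_i$ has regret at least $1/2$ against all mixtures of $1/4$-rationalizable strategies, then such strategies give it weight at most $1/2$, and so $g_{i+1}$ has regret at least $1/2$ as well. By induction, $g_t$ is not $1/4$-rationalizable.
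\end{example}

\begin{theorem}
$\eps\textsc{-Matrix}$ is in $P$ for all $\eps$, and in $NC$ for $\eps>1/4$.
\begin{proof}
Exact elimination takes polynomially many linear programs \cite{conitzer}. For $\eps>1/4$, fix $t$ and a rational $\eta>0$ with $\eps_t+\eta\le\eps$. Let $S_0$ contain all pure strategies. The least regret of $x$ against mixtures over $S_i$ is the value of a zero-sum matrix game with entries in $[-1,1]$. After adding $2$ to all entries, this value is given by a linear program with nonnegative data. Such programs can be approximated within any fixed factor greater than $1$ in $NC$ \cite{luby}. So we can estimate the least regret within $\eta/2$, for all $x$ in parallel.

Put $x$ into $S_{i+1}$ if the estimate is at most $\eta/2$. Then $S_t$ contains all rationalizable pure strategies. By Theorem \ref{depth}, it contains only $\eps$-rationalizable ones.
\end{proof}
\end{theorem}

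\begin{theorem}
$\eps\textsc{-Tree}$ is in $EXP$ for all $\eps$, in $NP$ for $\eps>1/4$, and in $P$ for $\eps\ge1/2$.
\begin{proof}
For the first claim, write down the payoff matrices. For the others, fix $t$ with $\eps_t\le\eps$. By Theorem \ref{depth}, it suffices to decide whether $s$ survives $t$ exact rounds.

In the sequence form \cite{koller}, a player's mixed strategies are represented by a polytope $\{x\ge0: Ex=e\}$ of polynomial description size, and his payoff is bilinear, say $x^TAy$. By duality, a given $x$ is a best response to $y$ iff there is a $v$ with $E^Tv\ge Ay$ and $e^Tv\le x^TAy$. These conditions are linear in $(v,y)$. So we can test in polynomial time whether $x$ is a best response to some strategy, or to some mixture of a given list of pure strategies. The first test settles $t=1$, and hence $\eps\ge1/2$.

By Carath\'eodory's theorem in the sequence form, a pure strategy surviving $i+1$ rounds is a best response to a mixture of polynomially many pure strategies surviving $i$ rounds. Listing these recursively, to the constant depth $t$, gives a certificate of polynomial size. The second test verifies it.
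\end{proof}
\end{theorem}

\section{$P$-completeness}\label{secP}
We turn a claim system into a symmetric game $H$. The construction is used again for $EXP$ in Section \ref{secEXP}. Fix $\eps<1/4$ and a language $L$, and take $d$ from Theorem \ref{claims}. Let
$$\delta=\tfrac12\left(\tfrac14-\eps\right),\qquad D=\lceil1/\delta\rceil+1,$$
and let $k\ge d/\delta$ be a power of two. We use the claim system over the field with $k^D$ elements, and identify this field with the set $[k]^D$ of words. A challenge will be revealed one letter at a time.

We first define a directed graph with four kinds of nodes. Below, $w,w'$ are claims and $p$ is a defence.
\begin{description}
\item[Inner nodes] $[w,p,c]$, where $c\in[k]^i$ and $0\le i<D$. If $c$ is empty, the node is a \emph{root}, written $[w,p]$. For $i<D-1$ the children are all $[w,p,cj]$ with $j\in[k]$. For $i=D-1$ they are all leaves $[w,p,cj,w']$.
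\item[Leaves] $[w,p,c,w']$, where $c\in[k]^D$. If $\nxt(w,p,c)=w'$, the only child is the link $[w,p,c,w']^*$. Otherwise there is no child.
\item[Links] $[w,p,c,w']^*$, where $c\in[k]^D$. The children are all roots $[w',p']$.
\item[The start node] $s$. The children are all roots $[w_0,p]$.
\end{description}
The leaves and the inner nodes other than roots are \emph{marked}, and their mark is the last letter of $c$. Let $M$ be the set of marked nodes. A child of a marked node has no other parent.

The pure strategies of $H$ are the nodes and the \emph{guesses}, which are the sets $C\subseteq[k]$ of size $d$. The table gives the payoff of the player who chooses the row.
$$\begin{array}{c|ccc}
 & \text{node $h$ with mark $j$} & \text{unmarked node $h$} & \text{guess}\\ \hline
\text{node } g & \begin{cases}\frac34+\frac{d}{4k} & h\text{ child of }g\\ 0&\text{otherwise}\end{cases} & \begin{cases}1 & h\text{ child of }g\\ 0&\text{otherwise}\end{cases} & 0\\[4mm]
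\text{guess } C & \begin{cases}1 & j\in C\\ \frac34&\text{otherwise}\end{cases} & 1 & 1
\end{array}$$

\begin{lemma}\label{complete}
If $w_0$ is true, then $s$ is rationalizable in $H$.
\begin{proof}
For each true $w$, fix a defence $p$ as in the first property of claim systems. Call the following nodes \emph{good}: $s$, all inner nodes $[w,p,c]$ for these pairs $(w,p)$, and the corresponding leaves and links with $w'=\nxt(w,p,c)$.

The start node, the good leaves and the good links each have a good unmarked child, against which they earn $1$. A good inner node has one good child for each of the $k$ marks. Against the uniform mixture of these children it earns $\frac34+\frac d{4k}$. Every guess earns the same, and no node earns more. So the good nodes, taken for both players, form a $0$-closed pair.
\end{proof}
\end{lemma}

For the converse, let $u^\circ$ be the payoff function with $\frac34+\frac d{4k}$ replaced by $\frac34$. Define the \emph{loss} of a node $g$, and of a mixed strategy $x$, against a belief $b$ by
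$$\ell(g,b)=\max_Cu(C,b)-u^\circ(g,b),\qquad \ell(x,b)=\sum_{\text{nodes }g}x(g)\,\ell(g,b).$$
Losses are nonnegative, and
\begin{equation}\label{lossregret}
\ell(x,b)\le\max_Cu(C,b)-u(x,b)+\delta/4.
\end{equation}
Call a set $\mathcal X$ of mixed strategies \emph{stable}, if each $x\in\mathcal X$ has a \emph{witness} $b\in\conv\mathcal X$ with $\ell(x,b)\le\frac14-\delta$.

\begin{lemma}\label{sound}
If $w_0$ is false, then no stable set contains $s$.
\begin{proof}
Let $\mathcal X$ be a nonempty stable set. As in Example \ref{chain}, bad nodes can keep a large weight, so we track their losses. Call a node $g$ \emph{dead} if $\ell(g,b)\ge\frac12$ for all $b\in\conv\mathcal X$. It suffices to show that $s$ is dead.

We use two estimates, valid for every belief $b$. First, let $g\ne g'$ be nodes, at least one of them marked. They have no common child, so $u^\circ(g,h)+u^\circ(g',h)\le u(C,h)$ for all $C$ and $h$. Since $u(C,h)\ge\frac34$,
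\begin{equation}\label{pair}
\ell(g,b)+\ell(g',b)\ge\tfrac34.
\end{equation}
Second, let all children of $g$ lie in the disjoint union $Z\cup G$, where $G$ consists of at most $d$ marked nodes. Choose a guess $C$ containing their marks. Then $u(C,h)-u^\circ(g,h)$ is at least $0$ on $Z$, at least $\frac14$ on $G$, at least $\frac34$ on the rest of $M$, and equal to $1$ elsewhere. Hence
\begin{equation}\label{parent}
\ell(g,b)\ge1-b(Z)-\tfrac34b(G)-\tfrac14b\bigl(M\setminus(Z\cup G)\bigr).
\end{equation}

\medskip\noindent\emph{Step 1. Let $x\in\mathcal X$ have witness $b$, and let $Z$ be a set of nodes with loss at least $\frac12$ against $b$. Then $x(Z)+\frac14x(M\setminus Z)\le\frac12$.}

Put $\lambda=x(Z)$ and $\beta=x(M\setminus Z)$, and suppose that $\lambda+\beta/4>\frac12$. Since $\beta\le1-\lambda$, we get $\lambda>\frac13$. Let $r\ge\frac12$ be the least loss in $Z$ against $b$. If $r\ge\frac34$, then $\ell(x,b)>\frac14$. Otherwise (\ref{pair}) gives
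$$\ell(x,b)\ge\lambda r+\beta\left(\tfrac34-r\right).$$
The right side is affine in $r$, and exceeds $\frac14$ both at $r=\frac12$ and at $r=\frac34$. In either case $b$ is not a witness.

\medskip\noindent\emph{Step 2. A node whose children are all dead is dead.}

From now on, $Z$ is the set of dead nodes. The inequality of Step 1 holds on $\mathcal X$, and by linearity on $\conv\mathcal X$. Apply (\ref{parent}) with $G=\emptyset$.

\medskip\noindent\emph{Step 3. If at most $d$ of the leaves $[w,p,c,w']$ below the root $[w,p]$ are not dead, then the root is dead.}

The root, its inner nodes and these leaves form a tree of depth $D$. For $1\le i\le D$, let $G_i$ be the set of its nodes at depth $i$ that are not dead. They are marked, and $|G_i|\le d$ by Step 2. Define the nonnegative affine function
$$\psi_i(b)=1-b(Z)-\tfrac34b(G_i)-\tfrac14b\bigl(M\setminus(Z\cup G_i)\bigr),$$
and let $\psi_i^*$ be its infimum on $\mathcal X$. By (\ref{parent}), all nodes at depth $i-1$ have loss at least $\psi_i^*$ throughout $\conv\mathcal X$. We claim that
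\begin{equation}\label{climb}
\psi_i^*\ge\min\left\{\tfrac12,\ \psi_{i+1}^*+\tfrac\delta2\right\}\qquad(1\le i<D).
\end{equation}
By the choice of $D$, this gives $\psi_1^*\ge\frac12$, so the root is dead.

To prove (\ref{climb}), take $x\in\mathcal X$ with witness $b$. If all nodes in $G_i$ have loss at least $\frac12$ against $b$, Step 1 applied to $Z\cup G_i$ gives $\psi_i(x)\ge\frac12$. Otherwise let $r$ be the least loss in $G_i$ against $b$, so that $\psi_{i+1}^*\le r<\frac12$. Put
$$\alpha=x(G_i),\qquad\lambda=x(Z),\qquad\beta=x\bigl(M\setminus(Z\cup G_i)\bigr).$$
By (\ref{pair}), the nodes counted by $\beta$ have loss at least $\frac14$. Thus
\begin{equation}\label{budget}
r\alpha+\tfrac12\lambda+\tfrac14\beta\le\tfrac14-\delta.
\end{equation}
There are two cases.
\begin{enumerate}
\item If $r\le\frac14$, let $\mu=1/(2-4r)\in[\frac12,1]$. Multiply (\ref{budget}) by $\mu$, and add $1-\mu/2$ times the inequality $\alpha+\lambda+\beta\le1$. This gives
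$$\tfrac34\alpha+\lambda+\left(1-\tfrac\mu4\right)\beta\le1-\tfrac\mu4-\mu\delta.$$
Since $(4r-1)^2\ge0$, we have $\mu/4\ge r$. Hence $\psi_i(x)\ge r+\delta/2$.
\item If $\frac14<r<\frac12$, multiply (\ref{budget}) by $4(1-r)\ge2$. Since $4r(1-r)\ge\frac34$, this gives $\frac34\alpha+\lambda+\frac14\beta\le1-r-2\delta$. Hence $\psi_i(x)\ge r+2\delta$.
\end{enumerate}

\medskip\noindent\emph{Step 4. If $w$ is false, every root $[w,p]$ is dead.}

By the third property of claim systems, we may assume this for all false successors of $w$. Consider a leaf $[w,p,c,w']$. If it has no child, it is dead by Step 2. If $w'=\nxt(w,p,c)$ is false, then its link is dead by Step 2, and so is the leaf. At most $d$ leaves remain, and Step 3 applies.

Since $w_0$ is false, all children of $s$ are dead, and so is $s$.
\end{proof}
\end{lemma}

\begin{theorem}\label{phard}
$\eps\textsc{-Matrix}$ is $P$-hard for $\eps<1/4$.
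\begin{proof}
For a $P$-complete language $L$, the game $H$ can be written down in logarithmic space. If $(X,Y)$ is $\eps$-closed, then $X\cup Y$ is stable by (\ref{lossregret}). Now apply Lemmas \ref{complete} and \ref{sound}.
\end{proof}
\end{theorem}

\section{$NP$-completeness}
\begin{theorem}
$\eps\textsc{-Bayes}$ is $NP$-hard for $\eps<1/2$.
\begin{proof}
We use Theorem \ref{labelcover} with $\eta<1-2\eps$. Nature draws a uniformly random edge, and each player learns the endpoint on his side. The actions are the labels, \emph{out} and \emph{bet}. The player who chooses the row earns:
$$\begin{array}{c|cc}
 & \text{label} & \text{\emph{out} or \emph{bet}}\\ \hline
\text{label} & 1\text{ if the constraint is satisfied, else }0 & 0\\
\text{\emph{out}} & 1 & 1\\
\text{\emph{bet}} & 1 & 0
\end{array}$$
Let $s$ be the strategy that always bets. A labelling satisfying all constraints is a Nash equilibrium, and $s$ earns $1$ against it. In this case $s$ is rationalizable.

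Suppose instead that every labelling satisfies at most an $\eta$-fraction. A mixed strategy that plays a label with total probability $\lambda$ then earns at most $1-\lambda+\eta$ against anything, while \emph{out} earns $1$. So every $\eps$-rationalizable strategy has $\lambda\le\eps+\eta$. Against mixtures of such strategies, $s$ has regret at least $1-\eps-\eta>\eps$.
\end{proof}
\end{theorem}

\section{$EXP$-completeness}\label{secEXP}
Fix $\eps<1/4$ and an $EXP$-complete language, and let $H$ be the game of Section \ref{secP}. It now has exponentially many strategies. We simulate it by a Bayesian game of polynomial size, with an arbitrarily small error in the margin. Constants may depend on $\eps$, but not on the input.

The \emph{mode} of a node consists of its kind and, if present, its entries $p$ and $c$. A node is determined by its mode and at most two claims. Each guess is its own mode. The set $\mathcal M$ of modes has constant size. The mode determines whether a strategy is marked, and with which mark. Call a pair $(m,m')$ of modes \emph{adjacent} if they fit the definition of a parent and its child, disregarding the conditions on the claims.

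The first lemma makes the remaining conditions testable with one query to each player.

\begin{lemma}\label{tables}
There are a constant alphabet $\Sigma$, a constant $\gamma'>0$ and a set $V$ of cells with the following properties. Each node $g$ has a table $T_g\in\Sigma^V$. For each mode $m$ of a node, there is a map $\dec_m$ from $\Sigma^V$ to the nodes of mode $m$. Each adjacent pair $(m,m')$ has a \emph{test}: a distribution on triples $(v,v',R)$ with $v,v'\in V$ and $R\subseteq\Sigma^2$, passed by $(T,T')$ if $(T(v),T'(v'))\in R$. These satisfy:
\begin{enumerate}
\item If $h$ is a child of $g$, then $(T_g,T_h)$ always passes the test for their modes.
\item If $\dec_{m'}(T')$ is not a child of $\dec_m(T)$, then $(T,T')$ fails the test for $(m,m')$ with probability at least $\gamma'$.
\end{enumerate}
The set $V$ and the tests can be listed in polynomial time.
\begin{proof}
Encode claims with a binary linear code of constant relative distance $\Delta>0$ that can be constructed in polynomial time \cite{justesen}. A table contains two blocks of bit cells, called registers. In $T_g$ they hold the encodings of the claims of $g$. The map $\dec_m$ takes a nearest codeword in each register used by mode $m$.

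Let $(m,m')$ be adjacent, with $m$ not the mode of $s$. Being a child means that one or two specified claims of the two nodes coincide, and, if $m$ is the mode of a leaf, that $\nxt(w,p,c)=w'$. Consider the circuit that reads one copy of these shared registers, checks that they are codewords, and checks the condition on $\nxt$ if there is one. Apply Theorem \ref{pcpp} to it with $\rho=\Delta/10$. Add to $V$ a cell for each auxiliary variable and a cell for each constraint. Let $\Sigma=\{0,1\}^q$, where only the first bit counts in a bit cell.

If $g$ has mode $m$ or $m'$ and the circuit accepts its shared registers, then $T_g$ holds the lexicographically first satisfying extension in the variable cells, and its restrictions in the constraint cells. All cells not specified in this way are zero.

The test does one of two things, each with probability $\frac12$. It compares the two tables at a random position of the shared registers. Or it picks a random constraint and a random variable in it, and checks that the entry of $T$ for the constraint satisfies it and agrees with the entry of $T'$ for the variable. The first property is clear.

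Put $\gamma'=\min\{\rho/2,\gamma/(2q)\}$, and suppose that the test fails with probability below $\gamma'$. Then $T'$ violates less than a $\gamma$-fraction of the constraints, so its shared registers are within distance $\rho$ of an accepted input. Those of $T$ are within distance $2\rho$ of the same input. In a single register both distances are at most $4\rho<\Delta/2$. So both tables decode to the claims in this input, which proves the second property.

If $m$ is the mode of $s$, the test ignores $T$ and compares a random bit in the register of $T'$ with the encoding of $w_0$. Both properties hold here too, and $T_s$ is the zero table.
\end{proof}
\end{lemma}

To make the error small, we shall ask many queries at once. A player might then answer inconsistently with any table. The next lemma shows that dummy queries prevent this: up to a small error, he can only mix between randomized tables.

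\begin{lemma}\label{definetti}
For all $a\ge1$ and $\eta>0$ there is an $N$, depending only on $a,\eta,|\mathcal M|$ and $|\Sigma|$, with the following property. Draw $a$ queries independently from a distribution $\nu$ on a finite set $V$. Put them at uniformly random distinct positions of a list of length $N$, and fill the rest with independent samples from $\nu$. A possibly randomized player sees the list, and returns a mode and a symbol for each position. The symbols at the positions of the queries are his \emph{answers}.

Then there is a random pair $(m,K)$, where $m$ is distributed as the player's mode and $K$ assigns a distribution on $\Sigma$ to each cell, such that the joint law of queries, mode and answers is within total variation distance $\eta$ of the following \emph{ideal} law. Draw $(m,K)$ independently of the queries, and answer each query $v$ independently according to $K(v)$.
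\begin{proof}
List the pairs of cell and returned symbol in a uniformly random order, as $(v_1,y_1),\ldots,(v_N,y_N)$. The $v_i$ are independent with law $\nu$, and the pairs are exchangeable given the mode $m$. Any $a$ of the pairs, together with $m$, have the law of the queries, answers and mode. Let $W_j$ consist of $m$ and the first $j$ pairs. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

By exchangeability and the independence of the $v_i$,
$$(N-j)\,\mathsf I(v_{j+1};W_j)\le \mathsf I(v_{j+1},\ldots,v_N;W_j)\le\log|\mathcal M|+j\log|\Sigma|.$$
The numbers $e_j=\mathsf H(y_{j+1}\mid v_{j+1},W_j)$ lie in $[0,\log|\Sigma|]$. They do not increase with $j$, by exchangeability and because conditioning reduces entropy. So for any integer $B\ge1$ with $Ba<N$, there is an $r\le(B-1)a$ with $e_r-e_{r+a}\le(\log|\Sigma|)/B$.

Let $K(v)$ be the conditional law of $y_{r+1}$ given $W_r$ and $v_{r+1}=v$, chosen arbitrarily where it is undefined. Then $(m,K)$ is a function of $W_r$. By exchangeability, $K$ is also the conditional law of $y_{j+1}$ given $W_r$ and $v_{j+1}$, for each $j\ge r$. Compare the true law of $W_{r+a}$ with the law in which $W_r$ is extended by $a$ independent pairs drawn from $\nu$ and $K$. By the chain rule, the relative entropy is
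$$\sum_{j=r}^{r+a-1}\bigl(\mathsf I(v_{j+1};W_j)+e_r-e_j\bigr)\le a\left(\frac{\log|\mathcal M|+Ba\log|\Sigma|}{N-Ba}+\frac{\log|\Sigma|}{B}\right).$$
Choose first $B$ and then $N$ so that this is at most $\eta^2$, and apply Pinsker's inequality.
\end{proof}
\end{lemma}

\begin{theorem}\label{exphard}
$\eps\textsc{-Bayes}$ is $EXP$-hard for $\eps<1/4$, for symmetric games with four payoff values and a constant number of actions.
\begin{proof}
Let $J$ be the number of adjacent pairs. Put $\eta=\delta/4$ and $\zeta=\gamma'/(2J|\Sigma|^2)$. Choose $a$ with $(1-\zeta)^a\le\eta$, and take $N$ from Lemma \ref{definetti}. The Bayesian game $\Gamma$ is defined as follows.
\begin{description}
\item[Nature] draws $a$ independent \emph{trials}. A trial consists of a uniformly random adjacent pair, a uniformly random player who acts as the parent, and a triple $(v,v',R)$ from the test for that pair. The parent's query is $v$, and the other player's query is $v'$. Thus the queries of one player are independent, with a law $\nu$ that is the same for both players.
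\item[Types] are lists of length $N$. Independently for each player, his queries are hidden among dummy queries as in Lemma \ref{definetti}. He learns only the list.
\item[Actions] consist of a mode and $N$ symbols.
\item[Payoffs] for a player with mode $m$ against mode $m'$ are as follows. If $m$ is a guess, he gets its payoff in $H$, which depends only on $m'$. Otherwise he gets $0$, unless $(m,m')$ is adjacent and the answers pass every trial drawn for $(m,m')$ with him as the parent. In that case he gets $\frac34+\frac d{4k}$ if $m'$ is marked, and $1$ if it is not.
\end{description}
As $a$ and $N$ are constants, $\Gamma$ can be written down in polynomial time. Let $U$ be its payoff function. For a node $g$, let $\sigma_g$ be the pure strategy that announces the mode of $g$ and reads all symbols from $T_g$. The strategy in question is $\sigma_s$, which plays one fixed action for every type.

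Suppose that $w_0$ is true. Use the beliefs from Lemma \ref{complete}, with $\sigma_h$ in place of $h$. For every good $g$, the strategy $\sigma_g$ passes all relevant trials and earns the same as $g$ does in $H$. If this payoff is $1$, it is a best response. Otherwise the opponent's mode is marked, and the mark is uniform and independent of nature's move. Then no action gives any type more than $\frac34+\frac d{4k}$, so $\sigma_g$ is again a best response. Hence $\sigma_s$ is rationalizable.

For the converse, we assign to each mixed strategy $\sigma$ of $\Gamma$ a mixed strategy $\hat\sigma$ of $H$. Draw $(m,K)$ as in Lemma \ref{definetti}. If $m$ is a guess, play it. Otherwise play $\dec_m(T_K)$, where $T_K(v)$ is a most likely symbol under $K(v)$. The law of the mode is preserved. So $\hat\sigma_s=s$, and $U(C,\tau)=u(C,\hat\tau)$ for the strategy that always plays the guess $C$. We claim that, for all $\sigma$ and $\tau$,
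\begin{equation}\label{simulate}
U(\sigma,\tau)\le u(\hat\sigma,\hat\tau)+3\eta.
\end{equation}

Given the trials, the modes and answers of the two players are independent, and the law of each depends only on his own queries. The true and the ideal law have the same marginal on the queries. So replacing both players by their ideal versions changes the expected payoff by at most $2\eta$.

Now fix $(m,K)$ and $(m',K')$, with corresponding pure strategies $g$ and $h$ of $H$. The payoff can exceed $u(g,h)$ only if $(m,m')$ is adjacent and $h$ is not a child of $g$. In this case, a trial is drawn for $(m,m')$ and for the right parent with probability $1/(2J)$. Given this, $(T_K,T_{K'})$ fails it with probability at least $\gamma'$. Given any trial, both answers agree with these tables with probability at least $|\Sigma|^{-2}$. So each trial independently forces the payoff to $0$ with probability at least $\zeta$, and the expected payoff is at most $\eta$. This proves (\ref{simulate}).

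Let $(X,Y)$ be $\eps$-closed in $\Gamma$. Let $\sigma\in X\cup Y$ have regret at most $\eps$ against $\sum_ip_i\tau_i$, with all $\tau_i\in X\cup Y$, and put $b=\sum_ip_i\hat\tau_i$. By (\ref{lossregret}) and (\ref{simulate}),
$$\ell(\hat\sigma,b)\le\max_Cu(C,b)-u(\hat\sigma,b)+\delta/4\le\eps+3\eta+\delta/4=\tfrac14-\delta.$$
Thus $\{\hat\sigma:\sigma\in X\cup Y\}$ is stable. If $w_0$ is false, Lemma \ref{sound} shows that $\sigma_s$ is not $\eps$-rationalizable.
\end{proof}
\end{theorem}

It remains to treat constant-sum games.

\begin{theorem}
For $\eps\le1/4000$, $\eps\textsc{-Z-Tree}$ is $EXP$-hard and $\eps\textsc{-Z-Matrix}$ is $P$-hard.
\begin{proof}
Let $\Gamma$ be the symmetric game produced for the margin $1/5$ by Theorem \ref{exphard}, or by Theorem \ref{phard} in the case of matrices. Write $U$ for its payoff function and $s$ for the strategy in question. Put $\kappa=1/30$.

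In the new game, each player first secretly chooses either \emph{out} or a phase $i\in\mathbb Z_3$. Then $\Gamma$ is played. This game has perfect recall. We give it the zero-sum payoffs
$$\begin{array}{c|cccc}
 & (i-1,\tau) & (i,\tau) & (i+1,\tau) & \text{\emph{out}}\\ \hline
(i,\sigma) & 1+\kappa U(\sigma,\tau) & 0 & -1-\kappa U(\tau,\sigma) & -1\\
\text{\emph{out}} & 1 & 1 & 1 & 0
\end{array}$$
and then rescale $[-1-\kappa,1+\kappa]$ to $[0,1]$. We argue in the units of the table, where the margin is $2(1+\kappa)\eps\le\kappa^2/2$. The strategy in question is $(0,s)$.

If $\sigma$ is a best response to $\tau$ in $\Gamma$, then $(i,\sigma)$ is a best response to $(i-1,\tau)$. So $(0,s)$ is rationalizable if $s$ is.

Conversely, let $(X,Y)$ be $\kappa^2/2$-closed and contain $(0,s)$. Whenever a member of $X\cup Y$ chooses some phase with probability at least $\frac12$, put its conditional strategy in that phase into a set $\mathcal S$. Then $s\in\mathcal S$, and it suffices to show that $(\mathcal S,\mathcal S)$ is $\frac15$-closed in $\Gamma$.

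Let $\sigma\in\mathcal S$ come from phase $i$. Then $(i,\sigma)$ has regret at most $\kappa^2$ against some $b\in\conv(X\cup Y)$. Let $\theta$ be the probability under $b$ of a choice other than phase $i-1$. Switching to \emph{out} gains at least $\theta-\kappa$, so $\theta\le2\kappa$. Those components of $b$ that choose phase $i-1$ with probability below $\frac12$ contribute at most $\theta$ to that phase. Hence $b$ is a mixture of some $(i-1,\tau)$, with $\tau\in\conv\mathcal S$, and a remainder of weight at most $2\theta\le4\kappa$.

Now stay in phase $i$, but replace $\sigma$ by a best response to $\tau$ in $\Gamma$. This gains at least $\kappa\bigl((1-4\kappa)\reg(\sigma,\tau)-4\kappa\bigr)$. The gain is at most $\kappa^2$, so
$$\reg(\sigma,\tau)\le\frac{5\kappa}{1-4\kappa}=\frac5{26}<\frac15.$$
\end{proof}
\end{theorem}

This completes the proof of Theorem \ref{main}.

\section{Conclusions}
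Above the margin $1/4$, long chains of reasoning are never needed. Any pure strategy that is eventually removed with such a margin is already removed by a constant number of exact rounds. For payoff matrices, this gives a parallel relaxation of iterated dominance of the kind Pauly was looking for. Unless $NC=P$, its guarantee cannot be pushed below $1/4$. Below that margin, the approximate problem is as hard as the exact one, for matrices, Bayesian games and trees alike.

Three questions remain. We have not classified the single value $\eps=1/4$. For constant-sum games, we have not determined how far between $1/4000$ and $1/4$ the hardness extends. Finally, if the margin is applied to pure strategies only, our lower bounds still hold, but we do not know the threshold for trees.

\end{document}
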